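# A Short Proof of the Error Bound for Debiased Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased pairwise loss of Liu, Luo and Wang approximates a supervised ranking loss from $N$ unlabeled and $M$ positive samples. Their main result bounds the error by $e^2\sqrt{2\pi/N}+e^2\tau^+\sqrt{2\pi/M}$, where $\tau^+$ is the positive class prior. We derive this bound from one variance computation and the inequality $t^2\le e^t+e^{-t}-2$. Under the two lower bounds that the original proof takes for granted, the constant improves more than eightfold. Those lower bounds can fail, and we show that the unrestricted statement is false. Without assuming them, we prove the original bound in expectation for $\tau^+\le0.238$; from $\tau^+=0.2384\ldots$ on, the loss need not be defined. For every prior, we give a bound for the floored loss and a probability bound for the unmodified loss.

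## I. Introduction

Pairwise losses train a recommender by comparing an item that a user likes with one that the user does not like. Implicit feedback records only the first kind, so the second item must be drawn from unlabeled data. The debiased pairwise loss (DPL) of Liu, Luo and Wang [1] compensates by subtracting a positive–positive comparison before taking a logarithm.

The main theoretical result of [1], its Lemma 0.3, bounds the distance between DPL and the supervised loss. The proof follows Chuang et al. [2]. It splits the error into two tails, linearizes each, separates the two samples by a union bound, applies McDiarmid's inequality twice, and integrates the Gaussian tails. Consistency receives a separate proof by dominated convergence.

This paper proves the same expectation bound with no tail estimate. The squared error of the logarithm is at most a rational function of its argument, and the mean of that function is controlled by a variance. The whole proof consists of Lemma 1 and Theorem 1. It also yields consistency and a bias of order $1/N+(\tau^+)^2/M$. The use of a variance to control a nested average is a known idea, whose sources are discussed in Section VI.

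The statement in [1] needs a correction, because its proof relies on two inequalities that do not always hold. We prove it whenever they hold, and then remove them as far as stated in the abstract. Section V shows that some restriction is unavoidable.

## II. Preliminaries

### A. Notation

Let $p^+$ and $p^-$ be the distributions of positive and negative samples. Unlabeled samples follow $p=\tau^+p^++\tau^-p^-$, where $0<\tau^+<1$ and $\tau^-=1-\tau^+$. As in the proof in [1], scores are cosine similarities: we fix a measurable score function $g$ with values in $[-1,1]$. Put

$$h(\mathbf x^+,\mathbf x)=\sigma\big(g(\mathbf x^+)-g(\mathbf x)\big),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

Let $M,N\ge1$. The sample $S$ consists of $\mathbf x_1,\dots,\mathbf x_N\sim p$ and $\mathbf x'_1,\dots,\mathbf x'_M\sim p^+$. These points and the anchor $\mathbf x^+\sim p^+$ are independent. An expectation without a subscript is taken over all of them. We abbreviate

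$$a=\sigma(-2)=\frac1{1+e^2}=0.11920\ldots,\qquad v=\frac1N+\frac{(\tau^+)^2}{M}.$$

### B. Debiased Pairwise Loss

For a given anchor, let

$$\hat A=\frac1N\sum_{n=1}^N h(\mathbf x^+,\mathbf x_n)-\frac{\tau^+}{M}\sum_{m=1}^M h(\mathbf x^+,\mathbf x'_m),\qquad A=\tau^-\,\mathbb E_{\mathbf x^-\sim p^-}h(\mathbf x^+,\mathbf x^-).$$

Since $h\ge a$, we always have $A\ge\tau^-a$. The estimate $\hat P_{\rm PN}$ of [1] is $\hat A/\tau^-$, and its target is $A/\tau^-$. The two losses are

$$\hat{\mathcal L}_{\rm DPL}=-\mathbb E_{\mathbf x^+}\log(\hat A/\tau^-),\qquad \mathcal L_{\rm SUP}=-\mathbb E_{\mathbf x^+}\log(A/\tau^-).$$

The bound asserted in [1] is

$$|\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm SUP}|\le B:=e^2\sqrt{\frac{2\pi}N}+e^2\tau^+\sqrt{\frac{2\pi}M}.\tag{1}$$

It is stated with probability $1-\delta$ for an unspecified $\delta$, whereas the quantity estimated in its proof is $\mathbb E|\log(A/\hat A)|$. Theorem 1 bounds that quantity, and Lemma 3 supplies the probabilistic form. The only property of $B$ needed for either is

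$$B^2\ge2\pi e^4v\ge343\,v.\tag{2}$$

## III. Proposed Method

### A. Keeping the Logarithm Defined

As a difference of averages, $\hat A$ can be small or negative. Eq. (37) of [1] uses $A\ge a$, and Eq. (38) uses $\hat A\ge a$. Neither follows from the setup.

There are two ways to dispense with these assumptions. For a small prior, $\hat A$ is automatically bounded away from zero. For an arbitrary prior, one can follow [2] and replace $\hat A$ by $\max\{\hat A,\tau^-a\}$, where $\tau^-a$ is the least possible value of $A$. We call the result the *floored loss*.

### B. Removing the Logarithm

The exponential series gives $t^2\le e^t+e^{-t}-2$ for every real $t$. Taking $t=\log(x/y)$ with $x,y>0$ yields

$$\log^2\frac xy\le\frac xy+\frac yx-2=\frac{(x-y)^2}{xy}.\tag{3}$$

This is the classical inequality between the geometric and logarithmic means [3]. It handles both signs of the error at once.

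## IV. Theoretical Analysis

We begin with the mean and variance of the estimate.

**Lemma 1.** *For every anchor, $\mathbb E_S\hat A=A$ and $\mathbb E_S(\hat A-A)^2\le v/16$.*

*Proof.* The first claim is the identity $p-\tau^+p^+=\tau^-p^-$ integrated against $h(\mathbf x^+,\cdot)$. Since $0<\sigma'\le1/4$ and $|g|\le1$, every value of $h(\mathbf x^+,\cdot)$ lies within $1/4$ of the constant $\sigma(g(\mathbf x^+))$. Its variance under any distribution is therefore at most $1/16$. Variances of independent terms add, which gives the second claim. ∎

Averaging the first claim over the anchor shows that $\hat P_{\rm PN}$ is unbiased for the AUC risk $\mathbb E\,h(\mathbf x^+,\mathbf x^-)$, which is Lemma 0.1 of [1].

We turn to the error bound. Write $\tilde A=\hat A$ for the unmodified loss and $\tilde A=\max\{\hat A,\tau^-a\}$ for the floored loss. With $\Delta=\log(A/\tilde A)$, in both cases

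$$\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm SUP}=\mathbb E_{\mathbf x^+}\Delta.$$

**Theorem 1.** *In each setting of the table below,*

$$\mathbb E\,|\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm SUP}|\le\mathbb E|\Delta|\le\sqrt{\frac{v}{16\mu}}.\tag{4}$$

| Setting | Loss | Assumption | $\mu$ | The bound (4) is at most |
|---|---|---|---|---|
| (a) | unmodified | $A,\hat A\ge a$ almost surely, as used in [1] | $a^2$ | $B/8$ |
| (b) | unmodified | $\tau^+<2a=0.2384\ldots$ | $\tau^-a\,(a-\tau^+/2)$ | $B$, if $\tau^+\le0.234$ |
| (c) | floored | none | $(\tau^-a)^2$ | $B$, if $\tau^+\le0.88$ |

*Proof.* In each setting $A\tilde A\ge\mu$. This is immediate in (a) and (c). For (b), put $s=g(\mathbf x^+)$ and $y=e^{-s-1}\le1$. Then

$$\frac{\sigma(s+1)}{\sigma(s-1)}=\frac{1+e^2y}{1+y}\le\frac1{2a},\qquad\text{so}\qquad \hat A\ge\sigma(s-1)\Big(1-\frac{\tau^+}{2a}\Big)\ge a-\frac{\tau^+}2,\tag{5}$$

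and we multiply by $A\ge\tau^-a$.

Since $A\ge\tau^-a$, flooring can only move $\hat A$ toward $A$. Hence (3) and Lemma 1 give

$$(\mathbb E|\Delta|)^2\le\mathbb E\Delta^2\le\mathbb E\frac{(\tilde A-A)^2}{A\tilde A}\le\frac{\mathbb E(\hat A-A)^2}{\mu}\le\frac v{16\mu}.\tag{6}$$

The first inequality in (4) is the triangle inequality.

The last column follows from (2). In (a), we have $1/(4a)<2.1<\sqrt{343}/8$. In the stated ranges of (b) and (c), we have $\mu\ge1/5000$, and $5000/16<343$. ∎

*Remark.* In (b), the bound $B$ holds up to $\tau^+=0.238$. In this range $A\ge0.09$, and $\hat A\ge0.0002$ by (5). By concavity, the slope of a chord of the logarithm decreases as either endpoint increases. Thus

$$|\Delta|\le\frac{\log450}{0.0898}\,|\hat A-A|\le69\,|\hat A-A|,$$

and Lemma 1 gives $\mathbb E|\Delta|\le17.25\sqrt v\le B$. For $0.238<\tau^+<2a$ we claim only (4).

Consistency, which is Lemma 0.2 of [1], needs no separate argument. Moreover, (6) already contains a faster rate for the bias.

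**Lemma 2.** *In each setting of Theorem 1, $\hat{\mathcal L}_{\rm DPL}\to\mathcal L_{\rm SUP}$ in mean as $M,N\to\infty$. In settings (a) and (b),*

$$0\le\mathbb E\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm SUP}\le\frac v{16\mu}.$$

*Proof.* Convergence follows from (4). In (a) and (b), Lemma 1 gives $\mathbb Ee^{-\Delta}=1$. Taking expectations in $1-e^{-\Delta}\le\Delta\le e^\Delta-1$, we obtain

$$0\le\mathbb E\Delta\le\mathbb E\big(e^\Delta+e^{-\Delta}-2\big).$$

The right side is the third term of (6). ∎

Finally, we give (1) an explicit $\delta$, for every prior and without a floor. This supplements Theorem 1 and is not used in its proof. It relies on Hoeffding's lemma [4]: if a centered random variable $X$ takes values in an interval of length $c$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.

**Lemma 3.** *(i) In each setting of Theorem 1 and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

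$$|\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm SUP}|\le\sqrt{\frac{v\log(2/\delta)}{8\mu}}.$$

*In setting (a), therefore, (1) holds with $\delta=2e^{-38}$.*

*(ii) For every prior and every $\epsilon>0$, the unmodified loss is defined and within $\epsilon$ of $\mathcal L_{\rm SUP}$, except with probability at most*

$$2\exp\Big(-\frac8v\Big(\frac{\tau^-a\,\epsilon}{1+\epsilon}\Big)^2\Big).$$

*In particular, it is consistent in probability, and (1) always holds with $\delta=2\exp\big(-38(\tau^-)^2/(1+B)^2\big)$.*

*Proof.* For $r\in[-1,1]$, let $G(r)$ be the variable

$$\frac1N\sum_n\mathbf 1\{g(\mathbf x_n)\le r\}-\frac{\tau^+}M\sum_m\mathbf 1\{g(\mathbf x'_m)\le r\}$$

minus its mean. With $s=g(\mathbf x^+)$, we have

$$h(\mathbf x^+,\mathbf x)=\sigma(s-1)+\int_{-1}^1\sigma'(s-r)\,\mathbf 1\{g(\mathbf x)\le r\}\,dr.$$

So, for all anchors simultaneously,

$$|\hat A-A|=\Big|\int_{-1}^1\sigma'(s-r)G(r)\,dr\Big|\le W:=\frac14\int_{-1}^1|G(r)|\,dr.$$

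For $\lambda>0$, Jensen's inequality, the bound $e^{|x|}\le e^x+e^{-x}$, independence and Hoeffding's lemma give

$$\mathbb Ee^{\lambda W}\le\frac12\int_{-1}^1\mathbb Ee^{\lambda|G(r)|/2}\,dr\le2e^{\lambda^2v/32}.$$

Markov's inequality with $\lambda=16t/v$ yields $\mathbb P(W>t)\le2e^{-8t^2/v}$ for $t>0$.

Part (i) follows because $|\Delta|\le W/\sqrt\mu$ by (3). For (ii), take $t=\tau^-a\epsilon/(1+\epsilon)$. When $W\le t$, every anchor satisfies $1/(1+\epsilon)\le\hat A/A\le1+\epsilon$, so $\hat A>0$ and $|\Delta|\le\epsilon$. Both values of $\delta$ follow from (2), since $8\cdot343\,a^2>38$. ∎

## V. Examples

Two examples show why (1) cannot hold without qualification. In both, $K$ is the number of true negatives among the $N$ unlabeled samples.

### A. The Threshold $2a$ Is Exact

Give all positives score $-1$ and all negatives score $1$. Then $h$ equals $1/2$ on positives and $a$ on negatives, so

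$$\hat A=\frac{\tau^-}2-\frac KN\Big(\frac12-a\Big).$$

The event $K=N$ has probability $(\tau^-)^N>0$, and on it $\hat A=a-\tau^+/2$. If $\tau^+\ge2a$, the unmodified loss is thus infinite or undefined with positive probability, for all $M$ and $N$.

If $\tau^+<2a$, the loss is positive and

$$\mathbb E\hat{\mathcal L}_{\rm DPL}\ge(\tau^-)^N\log\frac{\tau^-}{a-\tau^+/2}.$$

This diverges as $\tau^+\uparrow2a$, while $\mathcal L_{\rm SUP}=-\log a$. Hence the range in setting (b) cannot be enlarged, and no single constant works on all of it.

### B. The Constant Must Depend on the Prior

Now give all positives score $1$ and all negatives score $-1$. Take $M=N\ge2$ and $\tau^-=N^{-2}$. Then

$$A/\tau^-=1-a,\qquad \hat A/\tau^-=\tfrac12\big(1+(1-2a)NK\big)\ge\tfrac12.$$

The loss is always defined, the floor is never active, and

$$\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm SUP}=\log(2-2a)-\log\big(1+(1-2a)NK\big).$$

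The last logarithm is at most $\log(1+N^2)$. It vanishes unless $K\ge1$, an event of probability at most $1/N$. The error therefore tends to $\log(2-2a)>0.56$, both in mean and in probability, while $B\to0$. So even for the floored loss, (1) fails for priors near $1$, and replacing $e^2$ by another absolute constant cannot repair it.

## VI. Related Work

### A. Debiased Losses

The loss, its unbiasedness and the target bound (1) are due to Liu, Luo and Wang [1]. Their tail argument comes from the analysis of debiased contrastive learning [2], and the same splitting of tails appears in recent work such as [5]. Theorem 3 of [2] has both a floor and a factor $1/\tau^-$, and setting (c) restores these two features. Kiryo et al. [6] earlier truncated a positive-unlabeled risk estimate from below.

### B. Nested Averages and Jensen Gaps

The closest method is that of Rainforth et al. [7] and Hu, Chen and He [8], who bound the error of a nested average by the variance of the inner sample. With $m$ inner samples, Lemma 3.1 of [8] gives bias $O(m^{-1/2})$ for a Lipschitz outer function and $O(m^{-1})$ for a smooth one. Moment bounds on the Jensen gap appear in [9], and the first upper bound in the proof of Lemma 2 is the one used by Struski et al. [10]. For contrastive losses without the debiasing subtraction, $O(m^{-1})$ bias is proved in [11] through a variance bound and in [12] through stability. The integral representation in Lemma 3 is the standard one behind the Wasserstein distance on the line.

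None of these tools is new. What this paper adds is their reduction, for DPL, to the single chain (6), which gives both rates, together with the exact positivity threshold from (5) and the two counterexamples.

## VII. Conclusion

The error bound for DPL follows from the variance of the corrected estimate and one scalar inequality. The argument covers every case in which the lower bounds used in [1] hold, with a smaller constant. Without those assumptions, the unmodified loss has the same rate in expectation, uniformly over score distributions, exactly when $\tau^+<2/(1+e^2)$. For larger priors, the rate holds with high probability, and in expectation after flooring.
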